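\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MDV}{\mathsf{MDV}}
\newcommand{\ADV}{\mathsf{ADV}}
\newcommand{\V}{\mathsf{VarSSQ}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bwh}{\widehat{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Inner Product Aware Quantization by Greedy Deletion:\\ A Short, Deterministic Proof}
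\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased quantizer rounds the entries of a vector $w\in\R^d$ at random to a set of $s$ values. White and Singal showed that a set minimizing the worst-case variance of an inner product, up to a factor $1+\eps$, can be found in time $O(d\log(s/\eps))$ with probability $0.99$. Their proof uses the Feder--Greene clustering algorithm and a two-phase randomized search in a sorted matrix.

We give a short proof that needs neither. Both are replaced by one operation: delete the point of smallest score from a sorted list. The analysis consists of a triangle inequality and two applications of the pigeonhole principle, and the only outside tool is a balanced search tree. The algorithm is also deterministic, reads $w$ once, and stores $O(s/\sqrt{\eps})$ numbers. Separately, we shorten the proof of the companion theorem on average-case variance.
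\end{abstract}

\section{Introduction}

Quantization compresses a vector $w\in\R^d$ by replacing each entry with an element of a small set $Q\subset\R$. When the compressed vector $\bwh$ is used in inner products, it helps to round at random so that $\E[\bwh]=w$. Then $\langle\bwh,x\rangle$ is an unbiased estimate of $\langle w,x\rangle$ for every $x$, and $Q$ can be chosen to make its variance small.

Work on adaptive stochastic quantization \cite{ZLK17,BBMV24} chooses $Q$ to minimize the mean-squared error of $\bwh$. White and Singal \cite{WS26} proposed two objectives that measure the inner product error directly. In both, each entry of $w$ is rounded independently and without bias to one of its two neighbors in $Q$.

\begin{definition}[Maximum Directional Variance \cite{WS26}]
Let
\[
\MDV(w,Q)=\max_{\|x\|_2\le1}\Var[\langle\bwh,x\rangle],
\qquad \MDV(w,s)=\min_{|Q|\le s}\MDV(w,Q).
\]
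\end{definition}

\begin{definition}[Average Directional Variance \cite{WS26}]
For a distribution $\calX$ on $\R^d$, let
\[
\ADV_{\calX}(w,Q)=\E_{\bx\sim\calX}\bigl[\Var_{\bwh}[\langle\bwh,\bx\rangle]\bigr],
\qquad \ADV_{\calX}(w,s)=\min_{|Q|\le s}\ADV_{\calX}(w,Q).
\]
\end{definition}

The main technical result of \cite{WS26} is a $(1+\eps)$-approximation for $\MDV$ in time $O(d\log(s/\eps))$, which can be less than the time needed to sort $w$. In this work, we prove that result from first principles and without randomness (Theorem~\ref{thm:mdv}). The whole proof is in Appendix~\ref{sec:mdv}. We also give a shorter proof of their $(1+\eps)$-approximation for $\ADV$ (Theorem~\ref{thm:adv}).

\subsection{Preliminaries}\label{sec:prelims}

\paragraph{Standard Stochastic Quantization.}
For finite $Q$ and $x\in[\min Q,\max Q]$, let $x^\downarrow=\max\{q\in Q:q\le x\}$ and $x^\uparrow=\min\{q\in Q:q\ge x\}$. To \emph{round $x$ to $Q$} is to sample from the distribution on $\{x^\downarrow,x^\uparrow\}$ with mean $x$. Its variance is
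\[
\V(x,Q)=(x-x^\downarrow)(x^\uparrow-x).
\]
If some entry of $w$ lies outside $[\min Q,\max Q]$, both objectives are taken to be $+\infty$.

\paragraph{Properties of $\MDV$ and $\ADV$.}
Independence gives $\Var[\langle\bwh,x\rangle]=\sum_i x_i^2\,\V(w_i,Q)$. Hence, with $\lambda_i=\E_{\bx\sim\calX}[\bx_i^2]$,
\[
\MDV(w,Q)=\max_i\V(w_i,Q),\qquad \ADV_{\calX}(w,Q)=\sum_i\lambda_i\,\V(w_i,Q).
\]
The first expression depends only on the set of entries. We therefore write $\MDV(X,Q)$ for any finite nonempty $X\subset\R$, and note that $\MDV(Y,s)\le\MDV(X,s)$ when $Y\subseteq X$.

Two changes to $Q$ never increase a variance. The first is adding points, so it suffices to find a set of size at most $s$ and pad it. The second is \emph{clipping}, which moves each $q\in Q$ to the nearest point of $[\min X,\max X]$. A clipped set of finite cost contains $\min X$ and $\max X$. The variances are continuous in its other points, so the minima in the definitions are attained.

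\paragraph{Model.}
As in \cite{WS26}, arithmetic operations and comparisons on reals take unit time, and the $\lambda_i$ are finite and given. We assume $2\le s\le d$ and $0<\eps\le1$. (For $s=1$ only constant vectors can be rounded, for $s>d$ the entries themselves have cost zero, and for $\eps>1$ one runs the algorithm with $\eps=1$.)

\section{Background and Motivation}

Given a sorted vector and a number $v$, a greedy scan decides in linear time whether $\MDV(w,s)\le v$. This suggests bisecting on $v$, but there are two obstacles. First, there is no time to sort $w$, so it must be replaced by a small \emph{coreset}. Second, bisection needs a \emph{warm start}, since the optimum can be arbitrarily far from the obvious scales. For $w=(0,\eta,1)$ with $\eta$ small and $s=2$, the optimum is $\eta(1-\eta)$, while the squared range is $1$ and the squared $2$-center radius is $\eta^2/4$.

White and Singal \cite[Appendix F]{WS26} build the coreset with the $s$-center algorithm of Feder and Greene \cite{FG88}. For the warm start, they compute a $4$-approximation on the cluster endpoints by searching an implicit sorted matrix. The search has two sampling phases, a data structure for sampling from a staircase region, and an analysis by Chernoff and Hoeffding bounds. They identify this as the hardest step. They also give a simpler practical algorithm, but with no bound on its running time.

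We keep their overall plan, their greedy test, and their observation that every entry is within $\sqrt{\MDV(w,s)}$ of an optimal set. We overcome both obstacles by greedy deletion, which is an old idea. It is used in line simplification \cite{VW93} and in the thinning of knots of linear splines \cite{DFI01,DDFI05}, and we claim no novelty for the two deletion scores themselves. Our coreset step is closest to the streaming algorithms of Buragohain, Shrivastava and Suri for histograms \cite{BSS07} and of Abam, de Berg, Hachenberger and Zarei for curves \cite{ABHZ10}. These also follow each insertion by a cheapest merge or deletion, and bound its error by counting. What we add is that such rules give both the coreset and the warm start for $\MDV$, with no increase in the number of quantization values.

\section{Theoretical Results}

\subsection{An Algorithm for \texorpdfstring{$\MDV$}{MDV}}

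Our main theorem is that of \cite[Section 3.3]{WS26}, with a worst-case time bound in place of a probabilistic one.

\begin{theorem}\label{thm:mdv}
Given an unsorted $w\in\R^d$, a size $s$, and $\eps$, a deterministic algorithm finds $Q$ with $|Q|=s$ and $\MDV(w,Q)\le(1+\eps)\MDV(w,s)$ in time $O(d\log(s/\eps))$. It makes one pass over $w$ and stores $O(s/\sqrt\eps)$ numbers.
\end{theorem}

For the coreset, we insert the entries one at a time into a list of bounded size. When the list overflows, we delete the point whose two neighbors are closest together. For the warm start, we continue deleting until $s$ points remain, now choosing the point whose two adjacent gaps have the smallest product. On a coreset of $n$ points, the sum of these products is a $4n$-approximation. So crude an estimate is enough, because it adds only $O(\log n)$ bisection steps. Table~\ref{tab:compare} compares the two proofs.

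\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the $\MDV$ theorem.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{White and Singal} & \textbf{This work}\\
\midrule
Error transfer & case analysis on intervals & round twice (Lemma~\ref{lem:triangle})\\
Coreset & Feder--Greene, then subdivision & delete by span (Lemma~\ref{lem:coreset})\\
Warm start & two-phase randomized matrix search & delete by product (Lemma~\ref{lem:warm})\\
Final search & greedy test and binary search & the same (Lemma~\ref{lem:test})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Algorithm for \texorpdfstring{$\ADV$}{ADV}}

After sorting, $\ADV$ is a shortest path problem with a prescribed number of nodes \cite{ZLK17} and Concave Monge weights \cite{BBMV24}. Chi and Lian \cite{CL26} recently solved all such problems exactly in time $O(d\log d)$, which supersedes the following theorem of \cite[Section 3.2]{WS26}. Their result does not cover $\MDV$, where the cost is a maximum and the optimal values need not be entries of $w$. We include the theorem because it too has a short direct proof.

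\begin{theorem}\label{thm:adv}
Given $w\in\R^d$, a size $s$, a distribution $\calX$, and $\eps$, a deterministic algorithm finds $Q$ with $|Q|=s$ and $\ADV_{\calX}(w,Q)\le(1+\eps)\ADV_{\calX}(w,s)$ in time $O(d\log(d/\eps))$.
\end{theorem}

Following \cite{AST94,WS26}, we search for a Lagrangian multiplier and then splice two paths. The difference is that the Lagrangian solver supplies its own warm start. This removes the auxiliary objective $\mathsf{MixDV}$ of \cite{WS26}, the algorithm that optimizes it, and the need to control how the solver breaks ties. The proof is in Appendix~\ref{sec:adv} and does not use \cite{CL26}.

\section{Discussion}

\paragraph{Limitations.}
Our bounds count operations on real numbers, and we have not measured practical performance. The simplification of Theorem~\ref{thm:adv} is more modest than that of Theorem~\ref{thm:mdv}: like the original proof, it relies on Wilber's shortest path algorithm.

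\paragraph{Future Work.}
The one-pass algorithm stores $O(s/\sqrt\eps)$ numbers. It would be interesting to know whether this dependence on $\eps$ is necessary.

\begin{thebibliography}{BBMV24}

\bibitem[ABHZ10]{ABHZ10}
M.~A. Abam, M.~de Berg, P.~Hachenberger, and A.~Zarei.
Streaming algorithms for line simplification.
\emph{Discrete \& Computational Geometry}, 43, 2010.

\bibitem[AST94]{AST94}
A.~Aggarwal, B.~Schieber, and T.~Tokuyama.
Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications.
\emph{Discrete \& Computational Geometry}, 12:263--280, 1994.

\bibitem[BBMV24]{BBMV24}
R.~Ben Basat, Y.~Ben-Itzhak, M.~Mitzenmacher, and S.~Vargaftik.
Optimal and approximate adaptive stochastic quantization.
In \emph{NeurIPS}, 2024.

\bibitem[BD00]{BD00}
R.~Bhatia and C.~Davis.
A better bound on the variance.
\emph{American Mathematical Monthly}, 107, 2000.

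\bibitem[BFP+73]{BFP73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7, 1973.

\bibitem[BSS07]{BSS07}
C.~Buragohain, N.~Shrivastava, and S.~Suri.
Space efficient streaming algorithms for the maximum error histogram.
In \emph{ICDE}, 2007.

\bibitem[CL26]{CL26}
S.~Chi and J.~Lian.
A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs.
arXiv:2611.37194, 2026.

\bibitem[DDFI05]{DDFI05}
L.~Demaret, N.~Dyn, M.~S. Floater, and A.~Iske.
Adaptive thinning for terrain modelling and image compression.
In \emph{Advances in Multiresolution for Geometric Modelling}. Springer, 2005.

\bibitem[DFI01]{DFI01}
N.~Dyn, M.~S. Floater, and A.~Iske.
Univariate adaptive thinning.
In \emph{Mathematical Methods for Curves and Surfaces: Oslo 2000}. Vanderbilt University Press, 2001.

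\bibitem[FG88]{FG88}
T.~Feder and D.~Greene.
Optimal algorithms for approximate clustering.
In \emph{STOC}, 1988.

\bibitem[JM78]{JM78}
D.~B. Johnson and T.~Mizoguchi.
Selecting the $K$th element in $X+Y$ and $X_1+X_2+\cdots+X_m$.
\emph{SIAM Journal on Computing}, 7, 1978.

\bibitem[VW93]{VW93}
M.~Visvalingam and J.~D. Whyatt.
Line generalisation by repeated elimination of points.
\emph{The Cartographic Journal}, 30, 1993.

\bibitem[Wil88]{Wil88}
R.~Wilber.
The concave least-weight subsequence problem revisited.
\emph{Journal of Algorithms}, 9(3):418--425, 1988.

\bibitem[WS26]{WS26}
N.~White and K.~Singal.
Inner product aware quantization: Provably fast, accurate, and adaptive algorithms.
arXiv:2606.00289, 2026.

\bibitem[ZLK+17]{ZLK17}
H.~Zhang, J.~Li, K.~Kara, D.~Alistarh, J.~Liu, and C.~Zhang.
ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning.
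In \emph{ICML}, 2017.

\end{thebibliography}

\appendix

\section{Maximum Directional Variance}\label{sec:mdv}

\subsection{A Triangle Inequality}

\begin{lemma}\label{lem:triangle}
For finite nonempty $X,Y,Q\subset\R$, we have $\MDV(X,Q)\le\MDV(X,Y)+\MDV(Y,Q)$.
\end{lemma}

\begin{proof}
Assume the right side is finite and fix $x\in X$. Round $x$ to $Y$ to get $\by$, and then round $\by$ to $Q$ to get $\bz$. Then $\E[\bz]=x$, and by the law of total variance,
\[
\Var[\bz]=\V(x,Y)+\E[\V(\by,Q)]\le\MDV(X,Y)+\MDV(Y,Q).
\]
Let $x^\downarrow,x^\uparrow$ be the neighbors of $x$ in $Q$. Since $\bz\in Q$ never lies strictly between them,\footnote{This step is the argument for the Bhatia--Davis inequality \cite{BD00} with the sign reversed. It reproves the fact from \cite[Appendix B]{WS26} that rounding to the two neighbors has the least variance among unbiased roundings.}
\[
0\le\E[(\bz-x^\downarrow)(\bz-x^\uparrow)]=\Var[\bz]-\V(x,Q).\qedhere
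\]
\end{proof}

\subsection{The Algorithm}

A \emph{gap} of a finite set is the open interval between two consecutive points. A point $y$ of the set is \emph{interior} if it has both a predecessor $y^-$ and a successor $y^+$. Its \emph{span} is then $y^+-y^-$, and its \emph{product} is $(y-y^-)(y^+-y)$. These scores always refer to the current set.

\begin{algorithm}[H]
\caption{$(1+\eps)$-Approximation for $\MDV(w,s)$}\label{alg:mdv}
\textbf{Input:} $w\in\R^d$, $s$, $\eps$. Set $\delta=\eps/2$ and $t=\lceil1/\sqrt\delta\,\rceil$.
\begin{enumerate}
\item \emph{Coreset.} Start with $Y=\emptyset$. For $i=1,\dots,d$, set $Y\gets Y\cup\{w_i\}$, and if now $|Y|>2st$, delete an interior point of smallest span. At the end let $n=|Y|$. If $n\le s$, return $Y$.
\item \emph{Warm start.} Start with $Z=Y$ and $H=0$. While $|Z|>s$, pick an interior point of $Z$ of smallest product, add its product to $H$, and delete it from $Z$.
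\item \emph{Bisection.} Start with $\ell=0$ and $h=H$. Repeat $\lceil\log_2(4n/\delta)\rceil$ times: let $v=(\ell+h)/2$, and use Lemma~\ref{lem:test} to set $h\gets v$ if $\MDV(Y,s)\le v$ and $\ell\gets v$ otherwise. Return the set that Lemma~\ref{lem:test} gives for $v=h$.
\end{enumerate}
\end{algorithm}

Write $v^*=\MDV(w,s)$. We analyze the three steps in order.

\begin{lemma}[Coreset]\label{lem:coreset}
After Step 1, $\MDV(w,Y)\le\delta v^*$.
\end{lemma}

\begin{proof}
Under an optimal set, the variance of each entry is a product of two distances and is at most $v^*$. So each entry is within $\sqrt{v^*}$ of one of at most $s$ points. The entries are therefore covered by $st$ intervals of length $D=2\sqrt{v^*}/t$. Whenever $|Y|>2st$, one of these intervals contains three consecutive points of $Y$. Thus every deletion creates a gap of length at most $D$.

It follows by induction that each entry read so far is either in $Y$ or in a gap of $Y$ of length at most $D$. Indeed, an insertion can only split an existing gap. A deletion affects only the deleted point and the entries in its two adjacent gaps, and all of these lie in the new gap. At the end, then, $\V(w_i,Y)\le(D/2)^2\le\delta v^*$ for every $i$.
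\end{proof}

From here on, suppose $n>s$, and write $u=\MDV(Y,s)$.

\begin{lemma}[Warm Start]\label{lem:warm}
After Step 2, $u\le H\le4nu$.
\end{lemma}

\begin{proof}
The product of an interior point $z\in Z$ equals $\MDV(Z,Z\setminus\{z\})$. Applying Lemma~\ref{lem:triangle} along the sequence of deletions gives $\MDV(Y,Z)\le H$ for the final $Z$. This set has $s$ points, so $u\le H$.

There are fewer than $n$ deletions, so it remains to show that each adds at most $4u$ to $H$. Let $Q$ be optimal for $Y$, and let $Z\subseteq Y$ have more than $s$ points. The set $Q$ has a point at or below $\min Z$ and a point at or above $\max Z$, so it has at most $s-2$ points in $(\min Z,\max Z)$. That range contains the $|Z|-2>s-2$ disjoint open intervals
\[
\Bigl(\frac{z^-+z}{2},\ \frac{z+z^+}{2}\Bigr),\qquad z\text{ an interior point of }Z.
\]
One of them contains no point of $Q$, and its point $z$ satisfies $u\ge\V(z,Q)\ge(z-z^-)(z^+-z)/4$. So the smallest product is at most $4u$.
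\end{proof}

The last ingredient is the greedy test of \cite{WS26}, which we prove for completeness.

\begin{lemma}[Greedy Test]\label{lem:test}
Given $Y$ in sorted order and $v>0$, one can decide in time $O(n)$ whether $u\le v$, and if so find $Q$ with $|Q|\le s$ and $\MDV(Y,Q)\le v$.
\end{lemma}

\begin{proof}
Let $M=\max Y$, and for $q\le M$ define
\[
f(q)=\min\Bigl(\{M\}\cup\Bigl\{y+\frac{v}{y-q}: y\in Y,\ y>q\Bigr\}\Bigr)\in[q,M].
\]
For $q\le q'\le M$, we have $q'\le f(q)$ exactly when $(y-q)(q'-y)\le v$ for all $y\in Y\cap(q,q')$. Also, $f$ is nondecreasing, because each term grows or disappears as $q$ grows.

Set $q_1=\min Y$ and $q_{j+1}=f(q_j)$, and accept if $q_s=M$. In that case $Q=\{q_1,\dots,q_s\}$ has cost at most $v$. Conversely, suppose a clipped set $q'_1<\dots<q'_k$ with $k\le s$ has cost at most $v$. Then $q'_1=q_1$, and inductively $q'_{j+1}\le f(q'_j)\le f(q_j)=q_{j+1}$. So $M=q'_k\le q_k\le q_s$, and the test accepts.

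\step{Runtime.} To evaluate $f(q)$, scan the points $y>q$ in increasing order while keeping the running minimum, initially $M$. Stop on reaching a point greater than that minimum, or the end of $Y$. Since each term exceeds its own $y$, this finds $f(q)$ and passes exactly the points in $(q,f(q)]$. The next evaluation resumes where this one stopped, so the total time is $O(n+s)=O(n)$.
\end{proof}

\subsection{\texorpdfstring{Proving Theorem~\ref{thm:mdv}}{Proving Theorem 1}}

\begin{proof}[Proof of Theorem~\ref{thm:mdv}]
Run Algorithm~\ref{alg:mdv} and pad its output to size $s$. If it returns in Step 1, we are done by Lemma~\ref{lem:coreset}. Otherwise $H>0$, as it is a nonempty sum of positive products. By Lemmas~\ref{lem:warm} and~\ref{lem:test}, Step 3 maintains $\ell\le u\le h$ and ends with $h-\ell\le\delta H/(4n)\le\delta u$. So the returned set $Q$ has $\MDV(Y,Q)\le h\le(1+\delta)u$. Since $Y$ consists of entries of $w$, we have $u\le v^*$. Lemmas~\ref{lem:triangle} and~\ref{lem:coreset} now give
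\[
\MDV(w,Q)\le\MDV(w,Y)+\MDV(Y,Q)\le\delta v^*+(1+\delta)v^*=(1+\eps)v^*.
\]

\step{Runtime.} In Steps 1 and 2, keep the current points in a balanced search tree ordered by value, and the interior points in a second tree ordered by score. An insertion or deletion changes at most three scores, so it takes time $O(\log(st))$. There are $O(d)$ such operations. Step 3 takes time $O(n\log(n/\eps))$. Since $n\le\min\{d,2st\}$ and $st=O(s/\sqrt\eps)$, the total is $O(d\log(s/\eps))$. Only Step 1 reads $w$, and every step stores $O(st)$ numbers.
\end{proof}

\section{Average Directional Variance}\label{sec:adv}

\subsection{Technical Preliminaries}

This appendix is independent of Appendix~\ref{sec:mdv}. A \emph{path} is an increasing sequence of indices from $1$ to $n$, and $|P|$ is the number of nodes of a path $P$. We use two classical algorithms.

\begin{lemma}[Wilber \cite{Wil88}]\label{lem:wilber}
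Suppose the edge weights $W[j,k]$, for $1\le j<k\le n$, can each be evaluated in constant time and satisfy $W[j,k]+W[j',k']\le W[j,k']+W[j',k]$ whenever $j\le j'<k\le k'$. Then a path of minimum total weight can be found in time $O(n)$.
\end{lemma}

\begin{lemma}[Weighted Median, a standard consequence of \cite{BFP73}]\label{lem:median}
Given $n$ numbers with positive weights, one can find in time $O(n)$ a number $\tau$ among them such that those at most $\tau$, and those at least $\tau$, each carry at least half of the total weight.
\end{lemma}

We next recall the reduction to paths \cite{ZLK17,BBMV24,WS26}. Sort $w$, merge equal entries by adding their weights, and discard interior entries of weight zero. Call the result $x_1<\dots<x_n$, with weights $\lambda_1,\dots,\lambda_n$. If $n\le s$, these points have cost zero, so assume $n>s$.

Suppose a clipped set $Q$ of finite cost has a point $q$ that is not one of the $x_i$. The cost is affine in $q$ until $q$ meets some $x_i$ or another point of $Q$, so we can slide $q$ to such a position without increasing the cost. After repeating this and padding, we see that $\opt=\ADV_{\calX}(w,s)$ is the least cost of a path with $s$ nodes, where $\cost(P)$ is the sum of the edge weights
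\[
C[j,k]=\sum_{i=1}^n\lambda_i\,(x_i-x_j)_+\,(x_k-x_i)_+ .
\]
Such a path omits a point of positive weight, so $\opt>0$. Prefix sums of $\lambda_i$, $\lambda_ix_i$ and $\lambda_ix_i^2$ give each $C[j,k]$ in constant time. The rows of $C$ are nondecreasing, and for $j\le j'$ and $k\le k'$,
\begin{equation}\label{eq:monge}
C[j,k]+C[j',k']\le C[j,k']+C[j',k],
\end{equation}
because the right side minus the left side is
\[
\sum_i\lambda_i\bigl[(x_i-x_j)_+-(x_i-x_{j'})_+\bigr]\bigl[(x_{k'}-x_i)_+-(x_k-x_i)_+\bigr]\ge0.
\]

\subsection{\texorpdfstring{Proving Theorem~\ref{thm:adv}}{Proving Theorem 2}}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
For $\tau>0$, Lemma~\ref{lem:wilber} with $W=C+\tau$ gives a path $P_\tau$ that minimizes $\cost(P)+\tau|P|$. Let $P_0$ be the path through all $n$ nodes, which has cost zero. We maintain an interval $(\ell,h)$, initially $(0,\infty)$. To \emph{test} $\tau\in(\ell,h)$ is to set $\ell\gets\tau$ if $|P_\tau|>s$, and $h\gets\tau$ otherwise. At all times $|P_\ell|\ge s+1$, so comparing $P_\ell$ with an optimal $s$-node path gives $\ell(s+1)\le\opt+\ell s$. That is, $\ell\le\opt$.

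\step{Warm start.} Call the numbers $s\,C[j,k]$ \emph{candidates}. We shrink $(\ell,h)$ until it contains no candidate, by the usual weighted median search in sorted lists (see \cite{JM78}). Each row has a contiguous range of active candidates, initially the whole row. Take the middle candidate of each nonempty range, weighted by the length of the range, and let $\tau$ be the weighted median. Test $\tau$ if it lies in $(\ell,h)$. Now $\tau\le\ell$ or $\tau\ge h$. In the first case, in each row whose middle candidate is at most $\tau$, discard that candidate and all before it. The second case is symmetric. A round discards at least a quarter of the active candidates, all outside $(\ell,h)$, so none remain after $O(\log n)$ rounds.

Let $c$ be the largest edge weight on an optimal $s$-node path. Then $0<c\le\opt\le(s-1)c$. The candidate $sc$ exceeds $\opt\ge\ell$ and is not in $(\ell,h)$, so $h\le sc\le s\cdot\opt$. Testing the midpoint of $(\ell,h)$ a further $\lceil\log_2(s^2/\eps)\rceil$ times therefore gives $h-\ell\le\eps\cdot\opt/s$.

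\step{Splicing.} We finish with the exchange argument of \cite{AST94,WS26}. Write $P_\ell=(a_1,\dots,a_p)$ and $P_h=(b_1,\dots,b_k)$, where $k\le s<p$, and let $r=s-k$. Take the least $j\ge1$ with $b_{j+1}>a_{j+r+1}$. It exists because $b_k=n>a_s$. By minimality, or because $b_1=1$, we have $b_j\le a_{j+r}<a_{j+r+1}<b_{j+1}$. The paths
\[
R=(a_1,\dots,a_{j+r},b_{j+1},\dots,b_k),\qquad R'=(b_1,\dots,b_j,a_{j+r+1},\dots,a_p)
\]
have $s$ and $p-r$ nodes, and \eqref{eq:monge} gives $\cost(R)+\cost(R')\le\cost(P_\ell)+\cost(P_h)$. The optimality of $P_\ell$ and $P_h$ gives $\cost(P_\ell)\le\cost(R')-\ell r$ and $\cost(P_h)\le\opt+hr$. Adding these three inequalities,
\[
\cost(R)\le\opt+(h-\ell)r\le(1+\eps)\opt.
\]
We return $Q=\{x_i:i\in R\}$.

\step{Runtime.} Sorting takes time $O(d\log d)$. There are $O(\log(d/\eps))$ rounds and one splice, each taking time $O(d)$. The total is $O(d\log(d/\eps))$.
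\end{proof}

\end{document}
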